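# Parallel metarounding with an optimal number of oracle rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metarounding turns an approximation algorithm for a combinatorial class in $\mathbb N^n$ into a rounding scheme by calling it many times. We determine how far these calls can be parallelized. If the approximation algorithm is within a factor $1+\delta$ of the integral optimum, where $0\le\delta\le1$, then $\tilde\Theta(\sqrt n+\delta n)$ rounds of polynomially many simultaneous calls are necessary and sufficient. Our algorithm makes only $\tilde O(n)$ calls in total. For classes of sets of logarithmic size, polylogarithmically many rounds suffice with an exact oracle, whereas a $1.01$-approximation can require nearly $n$.

## 1 Introduction

In online combinatorial linear optimization, a player repeatedly selects an object, such as a route or a cover, from a class $\mathcal C\subset\mathbb N^n$. In trial $t$ the player commits to $c_t\in\mathcal C$, sees $\ell_t\in[0,1]^n$, and pays $c_t\cdot\ell_t$. When the offline problem can only be approximated within a factor $\alpha$, performance is measured by the $\alpha$-regret
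$$R_T(\alpha)=\sum_{t=1}^T c_t\cdot\ell_t-\alpha\min_{c\in\mathcal C}\sum_{t=1}^T c\cdot\ell_t .$$

Some conversions from offline to online algorithms accept an arbitrary approximation algorithm [8, 10, 12]. Metarounding [4, 7] is a modular alternative for algorithms whose guarantee is relative to a convex relaxation. The player runs an online algorithm on the relaxation and replaces each fractional point $x$ by a random $c\in\mathcal C$ with $\mathbb E[c]$ at most about $\alpha x$.

The cost of this step lies in the calls to the approximation algorithm, which we call the oracle. Let $M=\max_i 1/x_i$ and let $D_\infty$ be the largest entry in the class. Fujita et al. [7] reach the factor $\alpha+\epsilon$ with $O(M^2D_\infty^2n^2\ln(n)/\epsilon^2)$ calls. Mitsuboshi, Hatano and Takimoto [20] reduce this to $O(M^2D_\infty^2\ln(n)/\epsilon^2)$. That bound is logarithmic in $n$ when $M$ and $D_\infty$ are constants, but $M\ge n/\|x\|_1$ is large whenever solutions are sparse.

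Many calls are then to be expected, since a distribution with small marginals needs a large support. This does not explain why the calls should be made one after another, as they are in these algorithms. We ask how many *rounds* of simultaneous calls a player must wait for.

This paper answers the question up to logarithmic factors. Suppose the oracle is within a factor $1+\delta$ of the integral optimum. This always holds with $\delta=\alpha-1$, and in the upper bound values above $1$ can be replaced by $1$. For fixed $\epsilon$, the optimal number of rounds is
$$\tilde\Theta(\sqrt n+\delta n).$$
Our algorithm speeds up the sequential bound $\tilde O(n)$ linearly with up to $\min\{\sqrt n,1/\delta\}$ processors. No polynomial number of processors does better.

For 0/1 classes, $\alpha\le2$ and $x=(m/n)\mathbf 1$ with $1\le m\le\sqrt n$, we also find a threshold at $\delta\approx1/m$. Below it the answer is $\tilde\Theta(m)$ rounds, and above it the answer is $\tilde\Theta(n/m)=\tilde\Theta(M)$. In particular, the dependence on $M$ in [20] cannot be removed, even by parallel calls. Table 1 summarizes the bounds.

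There are two technical contributions. The first is an isolation property (Proposition 1) that loses nothing in the size of the solutions or in the number of values their entries take. It lets us carry out the blocking steps of flow algorithms with a black-box approximate oracle. The second is a construction of random classes that reveal one level per round, whatever losses are queried.

**Table 1.** Metarounding for fixed $\epsilon$. Logarithmic factors are omitted, and $m=\|x\|_1\ge1$.

| Result | Oracle | Rounds | Total calls |
|---|---|---|---|
| Fujita et al. [7] | any $\delta$ | $M^2D_\infty^2n^2$ | same |
| Mitsuboshi et al. [20] | any $\delta$ | $M^2D_\infty^2$ | same |
| Multiplicative weights [9, 24] | any $\delta$ | $\min\{MD_\infty,n\}$ | same |
| **Corollary 1(a)** | $\delta\le1$ | $\sqrt n+\delta n$ | $n$ |
| **Corollary 1(b)** | $\delta\ll1/(\alpha m)$ | $\alpha m$ | $n+\alpha m$ |
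| **Lower bound, Theorem 4** | $\delta\le1$ | $\sqrt n+\delta n$ | any polynomial |

## 2 Preliminary

The class $\mathcal C\subset\mathbb N^n$ is finite, and $\mathrm{relax}(\mathcal C)\subset\mathbb R_+^n$ is a convex set containing it. Vector inequalities and the product $\circ$ are coordinatewise. We identify a subset of $[n]$ with its indicator vector and write $\ell(A)=\sum_{i\in A}\ell_i$. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln n$ and treats $\epsilon$ as fixed.

**Definition 1 (Oracle).** A measurable map $\mathcal B:\mathbb R_+^n\to\mathcal C$ is a *relax-based $\alpha$-approximation* if $\mathcal B(\ell)\cdot\ell\le\alpha\,p\cdot\ell$ for all $\ell$ and all $p\in\mathrm{relax}(\mathcal C)$. It is *$\delta$-accurate* if $\mathcal B(\ell)\cdot\ell\le(1+\delta)\min_{c\in\mathcal C}c\cdot\ell$ for all $\ell$. It is *exact* if it is $0$-accurate.

**Definition 2 (Metarounding).** A *$\beta$-metarounding* algorithm receives $x\in\mathrm{relax}(\mathcal C)$ and returns a random $c\in\mathcal C$ with $\mathbb E[c]\le\beta x$.

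**Definition 3 (Rounds).** For integers $R,Q\ge1$, an *$(R,Q)$-algorithm* makes at most $R$ batches of at most $Q$ oracle calls. Each batch may depend on the input, on private randomness, and on the answers to earlier batches. The algorithm knows $\alpha$ and $\delta$, and it learns about the class and the relaxation only through $x$ and $\mathcal B$. Its other computation is unrestricted, and its output need not be one of the answers.

We aim at $\beta=(1+\epsilon)\alpha$ with $\epsilon\in(0,1]$. Replacing $\epsilon$ by $\epsilon/\alpha$ gives the additive form used in [7, 20].

We may assume $x>0$. If $x_i=0$, setting $\ell_i>\alpha\,x\cdot\ell$ in every query forces $c_i=0$ in every answer, and the oracle remains $\delta$-accurate for the subclass with $c_i=0$.

## 3 Related Work

Carr and Vempala [4] introduced metarounding and solved it with the ellipsoid method. The algorithms of [7, 20] view it as boosting. All three choose each query after seeing the previous answer.

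### 3.1 Fractional packing

Metarounding is a packing linear program with $n$ rows and implicitly given columns. Multiplicative weights solve it with a number of calls proportional to the width $MD_\infty$ [24], or with $\tilde O(n)$ calls regardless of width [9]. Klein and Young [16] prove lower bounds through support size, which do not restrict rounds with many calls.

The parallel algorithms of Luby and Nisan [18] and Young [25] need the columns explicitly. Parallel algorithms for implicit columns use the structure of a particular problem. Examples are the blocking flows on short paths of Awerbuch, Khandekar and Rao [1], and the treatment of cuts in [17]. We know of no published width-independent method that uses $o(n)$ rounds of a general oracle.

Our algorithm combines the weights of [9], blocking steps as in [1], exponential perturbations [13], and a fixed-share floor [11]. Charging width-reducing steps to the growth of the oracle's optimum follows Christiano et al. [5]. Proposition 1 is related to the isolation lemma [21] and to the gap bounds of Beier and Vöcking [2].

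### 3.2 Parallel boosting and parallel optimization

Lower bounds for parallel boosting [6, 14, 19] grow as the edge of the weak learner shrinks. The weak learner there need not be close to optimal. The bounds for parallel convex optimization in [3, 22] depend polynomially on the ratio of the Lipschitz constant to the accuracy, which here involves the width.

Our lower bounds are polynomial in $n$ for every constant rounding factor, on 0/1 classes, with exact or nearly exact oracles. They use the level-by-level argument of Karp, Upfal and Wigderson [15] and Nemirovski [22], with different instances.

## 4 Main idea

For $c\in\mathcal C$ let $a(c)=(c_i/(\alpha x_i))_{i\in[n]}$, and let $\mathcal A$ be the set of these vectors. For prices $q\ge0$ put $f(q)=\min_{a\in\mathcal A}q\cdot a$. The *answer at $q$* is $a=a(\mathcal B(\ell))$, where $\ell_i=q_i/x_i$. Definition 1 gives
$$f(q)\le q\cdot a\le\|q\|_1,\qquad q\cdot a\le f(q)+\delta\|q\|_1. \tag{1}$$
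We need a convex combination of answers whose entries are at most $1+\epsilon$.

A multiplicative update can give only little weight to an answer with a large entry. We therefore collect many answers at perturbed prices and pack them greedily. Either they receive substantial total weight, or a set $H$ of saturated coordinates blocks at least half of the possible answers. In the second case we show that, with constant probability, $H$ meets every nearly optimal solution. Raising the prices on $H$ then raises the expected optimum, and this cannot happen often.

The algorithm has one free parameter $\rho\ge1$. Define
$$\eta=\frac\epsilon6,\qquad L=\ln(8n+1),\qquad F^*=\frac{\ln(2n)}{\eta^2},\qquad N=\Big\lceil4+\frac{12n}{\eta\rho}\Big\rceil,$$
$$s_i=\min\{\alpha x_i,1/\rho\},\qquad S=\sum_is_i,\qquad \pi_i=\frac{s_i}{2S}+\frac1{2n}.$$
An entry $a_i$ is *large* if $s_ia_i\ge1$. A large entry is at least $\rho$. Any other entry is less than $\rho$, because either $s_i=1/\rho$, or $s_ia_i=c_i$ is an integer below $1$.

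Let $\mathcal D$ be the distribution on $[0,L]^n$ with density proportional to $\exp(\sum_iy_i)$. Its coordinates are independent.

---

**Algorithm 1: Metarounding by perturbed blocking**

**Input:** $x$, $\alpha$, $\epsilon$, $\rho$, a round limit $R$, and the oracle $\mathcal B$.

1. Set $u=\pi$ and $F=0$.
2. While $F<F^*$, for at most $R$ rounds:
   - (a) Let $W=\|u\|_1$, $\sigma=\eta W/(SL)$ and $q(y)=u+\sigma\,s\circ y$.
   - (b) Draw $y^1,\dots,y^N$ independently from $\mathcal D$. In parallel, obtain the answer $a^j$ at each $q(y^j)$.
   - (c) Set $z=0$ and $\nu=0$. For $j=1,\dots,N$, give $a^j$ the weight
   $$\lambda_j=\min\Big\{\frac1\rho-\nu,\ \min_{i:\ a^j_i\text{ large}}\frac{\max\{0,1-z_i\}}{a^j_i}\Big\},$$
   and update $z\leftarrow z+\lambda_ja^j$ and $\nu\leftarrow\nu+\lambda_j$.
   - (d) Update $u\leftarrow u+\eta\,u\circ z+\eta^2(u\cdot z)\pi$ and $F\leftarrow F+\nu$.

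**Output:** one of the solutions obtained, with probability proportional to its weight.

---

A minimum over the empty set is $+\infty$.

### 4.1 An isolation property

Fix $u\ge0$, $\sigma>0$ and a nonempty $H\subset[n]$. Define
$$\mathcal A_1=\{a\in\mathcal A:\max_{i\in H}s_ia_i\ge1\},\qquad \mathcal A_0=\{a\in\mathcal A:\max_{i\in H}s_ia_i<1/2\},$$
and assume $\mathcal A_1\ne\emptyset$. The advantage of $\mathcal A_1$ over $\mathcal A_0$ is
$$G(y)=\min_{a\in\mathcal A_0}q(y)\cdot a-\min_{a\in\mathcal A_1}q(y)\cdot a .$$

**Proposition 1.** *For $y\sim\mathcal D$ and every real $t$,*
$$\Pr[G(y)\ge t+\sigma/2]\ge\frac1e\Big(\Pr[G(y)\ge t]-\frac14\Big).$$

*Proof.* The claim is trivial if $\mathcal A_0$ is empty. Otherwise let $a^y$ be the first minimizer of $q(y)\cdot a$ in a fixed ordering of $\mathcal A_1$. Let $b(y)$ be the smallest $i\in H$ that maximizes $s_ia^y_i$. Define
$$\Phi:[1,L]^n\to[0,L]^n,\qquad\Phi(y)=y-e_{b(y)}.$$
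This shift lowers the minimum over $\mathcal A_1$ by at least $\sigma$, and the minimum over $\mathcal A_0$ by at most $\sigma/2$. Hence $G(\Phi(y))\ge G(y)+\sigma/2$.

We claim that $\Phi$ is injective. Suppose $\Phi(y)=\Phi(y')$. Write $b=b(y)$, $b'=b(y')$, $v=s\circ a^y$ and $v'=s\circ a^{y'}$. Adding the optimality inequalities of $a^y$ and $a^{y'}$ gives $(v-v')\cdot(y-y')\le0$. Since $y-y'=e_b-e_{b'}$, this reads
$$(v_b-v_{b'})+(v'_{b'}-v'_b)\le0 .$$
Both terms are nonnegative, so both vanish. Thus $b$ and $b'$ each maximize both $v$ and $v'$ on $H$. The tie-breaking rule gives $b=b'$, and so $y=y'$.

The map $\Phi$ is a translation on each of finitely many measurable pieces, and it multiplies the density by $1/e$. By injectivity, $\mathcal D(\Phi(E))=\mathcal D(E)/e$ for $E=\{y\in[1,L]^n:G(y)\ge t\}$. Finally,
$$\Pr[y\notin[1,L]^n]\le\frac{n(e-1)}{e^L-1}\le\frac14 .\qquad\square$$

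### 4.2 The multiplicative update

**Lemma 1.** *Throughout Algorithm 1,*
$$u\ge\frac{\eta}{1+\eta}W\pi,\qquad 1\le W\le\exp(\eta(1+\eta)^2F),$$
*and every answer satisfies $\|a\|_1\le3n/\eta$. Once $F\ge F^*$, the weighted average of all answers is at most $(1+5\eta)\mathbf 1$.*

*Proof.* An update increases $W$ by $\eta(1+\eta)\,u\cdot z$ and increases $u$ by at least $\eta^2(u\cdot z)\pi$. The lower bound on $u$ follows by induction.

We have $q(y)\ge u$ and $\|q(y)\|_1\le(1+\eta)W$. By (1), every answer satisfies $u\cdot a\le(1+\eta)W$. As $\pi_i\ge1/(2n)$ and $\eta\le1/6$, this implies $\|a\|_1\le2(1+\eta)^2n/\eta\le3n/\eta$. It also implies $u\cdot z\le(1+\eta)W\nu$, which gives the upper bound on $W$.

In a round, large entries contribute at most $1$ to $z_i$, and the others contribute at most $\rho\nu\le1$. Therefore $z_i\le2$ and $\ln(1+\eta z_i)\ge\eta(1-\eta)z_i$. If $Z_i$ is the sum of $z_i$ over all rounds, then
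$$\eta(1-\eta)Z_i-\ln(2n)\le\ln u_i\le\ln W\le\eta(1+\eta)^2F .$$
For $F\ge F^*$ we obtain $Z_i/F\le((1+\eta)^2+\eta)/(1-\eta)\le1+5\eta$. $\square$

### 4.3 The number of rounds

Given the state at the start of a round, call a set $H$ *blocking* if the answer at $q(y)$, for a fresh $y\sim\mathcal D$, has a large entry in $H$ with probability at least $1/2$. Call the round *blocking* if its final set $H=\{i:z_i\ge1\}$ is blocking. Call it *full* if it ends with $\nu=1/\rho$.

**Lemma 2.** *Conditioned on the past, each round is full or blocking with probability at least $1/2$.*

*Proof.* During step (c) the set $H=\{i:z_i\ge1\}$ only grows. By Lemma 1, $|H|\le\|z\|_1\le h$, where $h=3n/(\eta\rho)$.

Call an index $j$ *open* if, just before $a^j$ is processed, $\nu<1/\rho$ and $H$ is not blocking. This is determined by $a^1,\dots,a^{j-1}$. If $j$ is open, then with conditional probability more than $1/2$ the answer $a^j$ has no large entry in $H$. In that case processing $a^j$ either enlarges $H$ or brings $\nu$ to $1/\rho$. This can happen at most $h+1$ times.

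The expected number of open indices is therefore at most $2(h+1)\le N/2$. By Markov's inequality, some index is not open with probability at least $1/2$. The round is then full or blocking. $\square$

We measure the progress of blocking rounds by the potential
$$\Psi=\mathbb E_{y\sim\mathcal D}[f(q(y))].$$
It never decreases, since $u$ and $\sigma$ never decrease. By (1), $0\le\Psi\le2W$.

**Lemma 3.** *Suppose $\delta S\le\epsilon/(30L)$, and let $\Gamma=88S(L+1/\eta)/\eta$. A blocking round that starts with total price $W$ increases $\Psi$ by at least $W/\Gamma$.*

*Proof.* Use the notation of Section 4.1 with the initial $u,\sigma$ and the final $H$ of the round, and draw a fresh $y$. With probability at least $1/2$ the answer at $q(y)$ belongs to $\mathcal A_1$. Then (1) and the assumption on $\delta$ give
$$G(y)\ge-\delta(1+\eta)W\ge-\sigma/4 .$$
By Proposition 1, $G(y)\ge\sigma/4$ with probability at least $1/(4e)\ge1/11$.

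Fix such a $y$. Every $a\in\mathcal A_0$ already costs at least $f(q(y))+\sigma/4$. Every other $a$ has $s_ia_i\ge1/2$ for some $i\in H$. By Lemma 1, the update raises its cost by at least
$$\eta u_ia_i\ge\eta\cdot\frac{\eta W}2\cdot\frac{s_i}{2S}\cdot a_i\ge\frac{\eta^2W}{8S}.$$
So $f(q(y))$ increases by at least $\min\{\eta W/(4SL),\,\eta^2W/(8S)\}\ge11W/\Gamma$. For the remaining $y$ it does not decrease. $\square$

**Theorem 1.** *Let $\mathcal B$ be a $\delta$-accurate relax-based $\alpha$-approximation. Suppose that $\delta S\le\epsilon/(30L)$, or that no answer can have a large entry. Then Algorithm 1 is a $(1+\epsilon)\alpha$-metarounding for a round limit*
$$R=O\Big(\frac{L}{\epsilon^2}\Big(\rho+S\Big(L+\frac1\epsilon\Big)\Big)\Big).$$
*It makes $O(1+n/(\epsilon\rho))$ calls per round.*

*Proof.* There are at most $\rho F^*+1$ full rounds. If no answer can have a large entry, no round is blocking.

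Otherwise, consider the blocking rounds that start with $W\in[2^k,2^{k+1})$. Each starts with $\Psi<2^{k+2}$ and increases $\Psi$ by at least $2^k/\Gamma$. So there are at most $4\Gamma+1$ of them. By Lemma 1, at most $1+2\log_2(2n)/\eta$ values of $k$ occur. In both cases the number of full or blocking rounds is at most
$$K=\big\lceil\rho F^*+1+(4\Gamma+1)(1+2\log_2(2n)/\eta)\big\rceil .$$

Set $R=4K$. By Lemma 2, Hoeffding's inequality and $K\ge F^*$, the algorithm ends with $F<F^*$ with probability at most
$$\Pr[\mathrm{Bin}(4K,1/2)\le K]\le e^{-K/2}\le(2n)^{-1/(2\eta^2)}\le\frac{\eta^2}{3n}.$$
The output is defined in this case too, because the very first answer has positive weight, and its scaled entries are at most $3n/\eta$. Lemma 1 now gives $\mathbb E[a(c)]\le(1+5\eta+\eta)\mathbf 1=(1+\epsilon)\mathbf 1$. $\square$

**Corollary 1.** *For fixed $\epsilon$, a $(1+\epsilon)\alpha$-metarounding can be computed in each of the following ways.*

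- *(a) In $\tilde O(\sqrt n+\min\{\delta,1\}\,n+n/Q)$ rounds of at most $Q$ calls, with $\tilde O(n)$ calls in total.*
- *(b) In $\tilde O(1+\alpha\|x\|_1)$ rounds, provided that $\delta\alpha\|x\|_1\le\epsilon/(30L)$.*
- *(c) In $\tilde O(1+MD_\infty)$ rounds, for any $\delta$.*

*Proof.* For (a), take $\rho=\sqrt n+30L\min\{\delta,1\}n/\epsilon$ and use $S\le n/\rho$. If $\delta\le1$, the condition on $\delta S$ holds. If $\delta>1$, then $\rho>3n/\eta$, so no answer has a large entry. Split each round into $\lceil N/Q\rceil$ batches.

For (b), take $\rho=1+\alpha\|x\|_1$ and use $S\le\alpha\|x\|_1$. For (c), which is the classical bound, take $\rho=1+MD_\infty$, so that no entry is large. $\square$

The proofs use the relaxation only through $\mathcal B(\ell)\cdot\ell\le\alpha\,x\cdot\ell$. For $x>0$ and the choice $s_i=1/\rho$, they do not use integrality either. Part (a) therefore also applies to feasible packing programs with arbitrary nonnegative real columns.

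## 5 Lower bounds

Throughout this section, $m\le n$ is a positive integer and
$$x=\frac mn\mathbf 1,\qquad g=\lceil\log_2(16n^3Q)\rceil,\qquad\Lambda=2^g .$$

Both constructions have independent random levels $\mathcal C_1,\dots,\mathcal C_{R+1}$. The last level consists of the $n$ cyclic shifts of a uniformly random $m$-subset of $[n]$. Their average is $x$, so $x\in\mathrm{conv}(\mathcal C)$. Each earlier level $j$ comes with a small *trap* $U_j\subset[n]$ that meets all of its sets. An algorithm confined to these levels overloads $U=\bigcup_jU_j$. We order sets by level, and lexicographically within a level.

**Lemma 4.** *Let $R\le n$ and $g\le m\le n/2$. Suppose that for each $t\in[R]$ there is a rule $\mathcal B_t$, depending only on levels up to $t$, such that*
$$\Pr[\mathcal B(\ell)\ne\mathcal B_t(\ell)]\le4n^2/\Lambda$$
*for every fixed $\ell$ and every fixed value of the levels below $t$. Consider an $(R,Q)$-algorithm that may also be shown level $t$ and its trap after round $t$. Define its ideal run by answering round $t$ with $\mathcal B_t$. Then the real and ideal runs coincide with probability at least $3/4$, and the real output lies outside $\mathcal C_{R+1}$ with probability at least $1/2$.*

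*Proof.* In the ideal run, the queries of round $t$ depend only on private randomness and on the levels below $t$. By a union bound, $\mathcal B$ agrees with all the ideal answers except with probability $4n^2RQ/\Lambda\le1/4$. When it does, the runs coincide by induction on $t$.

The ideal output is independent of $\mathcal C_{R+1}$. It therefore belongs to that level with probability at most $n/\binom nm\le n2^{-m}\le1/4$. $\square$

### 5.1 Exact oracles

**Theorem 2.** *Let $\beta\ge1$. Suppose an $(R,Q)$-algorithm achieves $\mathbb E[c]\le\beta x$ for every class of subsets of $[n]$ of size at most $m$ with $x\in\mathrm{conv}(\mathcal C)$, and for every exact oracle. Then*
$$R\ge\frac1{2g}\min\Big\{m,\frac n{\beta m}\Big\}.$$

*Proof.* Suppose $R$ is smaller. Then $gR\le m/2$, and the numerical conditions of Lemma 4 hold.

For $j\in[R+1]$ put $k_j=m-(R+1-j)\ge m/2$ and $N_j=n\Lambda^{R+1-j}$. For $j\le R$, let $\mathcal F_j$ consist of $N_j$ independent uniform $k_j$-sets, let $U_j$ consist of $g$ independent uniform elements, and let
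$$\mathcal C_j=\{A\cup\{b\}:A\in\mathcal F_j,\ b\in U_j\}.$$
Put $\mathcal F_{R+1}=\mathcal C_{R+1}$ and $\mathcal C=\bigcup_j\mathcal C_j$. The oracle $\mathcal B$ returns the first optimal set. The rule $\mathcal B_t$ does the same within levels $1,\dots,t$.

Fix $\ell$, and let $\tau$ be its $\lceil n/2\rceil$-th smallest coordinate. For $j\le R$ consider three events.

1. *Some $b\in U_j$ has $\ell_b\le\tau$.* This fails with probability at most $2^{-g}=1/\Lambda$.

2. *Every $A'\in\mathcal F_{j+1}$ contains an $i$ with $\ell_i\ge\tau$.* At most half of the coordinates are below $\tau$. So this fails with probability at most $N_{j+1}2^{-m/2}\le n\Lambda^{R-1}\Lambda^{-R}=n/\Lambda$.

3. *For all $A'\in\mathcal F_{j+1}$ and $i\in A'$, we have $\min_{A\in\mathcal F_j}\ell(A)\le\ell(A'\setminus\{i\})$.* List the elements of each $A'$ in random order. Deleting the element in a given position leaves a uniform $k_j$-set independent of $\mathcal F_j$. By symmetry, that set is strictly cheaper than all of $\mathcal F_j$ with probability at most $1/(N_j+1)$. So this event fails with probability at most $mN_{j+1}/N_j\le n/\Lambda$.

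Suppose all three hold. For any $A'\in\mathcal F_{j+1}$, choose $b$ and $i$ as in events 1 and 2, and let $A$ be the cheapest set in $\mathcal F_j$. Then
$$\ell(A\cup\{b\})\le\ell(A')-\ell_i+\ell_b\le\ell(A').$$
Every member of $\mathcal C_{j+1}$ contains some $A'\in\mathcal F_{j+1}$. Hence the optimum of level $j$ is at most that of level $j+1$.

If this holds for all $j\ge t$, then $\mathcal B(\ell)=\mathcal B_t(\ell)$. These events do not involve the levels below $t$, and their total failure probability is at most $3nR/\Lambda$. Lemma 4 applies.

By averaging, there is a fixed instance on which the output meets $U$ with probability at least $1/2$. For this instance,
$$\frac12\le\sum_{i\in U}\mathbb E[c_i]\le gR\cdot\frac{\beta m}n<\frac12,$$
a contradiction. $\square$

### 5.2 Approximate oracles

In Theorem 2 each level is $\Lambda$ times larger than the next, which allows only about $m/g$ levels. An approximate oracle lets all $R$ levels have the same size. The difficulty is that a multiplicative guarantee becomes exact when the optimum is zero, so losses with many zeros could expose a late level. We prevent this by giving every level a range of set sizes, with far more sets at each larger size.

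**Theorem 3.** *Let $\beta\ge1$, $\theta=2^{-260\beta^2}$ and $4g/m\le\delta\le1$. Suppose an $(R,Q)$-algorithm achieves $\mathbb E[c]\le\beta x$ for every class of subsets of $[n]$ of size at most $5\beta m$ with $x\in\mathrm{conv}(\mathcal C)$, and for every $\delta$-accurate oracle. Then*
$$R\ge\frac{\theta n}{8\beta mg}.$$

*Proof.* Suppose $R$ is smaller. Let $k^*$ be the first term of $m,m+g,m+2g,\dots$ that is at least $4\beta m$, and let $\mathcal K$ be the set of earlier terms. Since $m\ge4g$ and $R\ge1$, we have $k^*\le5\beta m$ and $\theta n\ge2k^*$. The numerical conditions of Lemma 4 hold. For $k\in\mathcal K$ define
$$w_k=8k^3/m^2,\qquad p_k=2^{-w_k}/\Lambda,\qquad\theta_k=2^{-16(k/m)^2-4}\ge\theta .$$

*The class.* Let the deterministic level $\mathcal C_0$ contain all $k^*$-sets. For $j\in[R]$ and $k\in\mathcal K$, let $\mathcal F_{j,k}$ consist of $\lceil2^{w_k}\rceil$ independent uniform $k$-sets. Let $U_j$ consist of $\lceil g/\theta\rceil$ independent uniform elements. Put
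$$\mathcal C_j=\{A\cup\{b\}:k\in\mathcal K,\ A\in\mathcal F_{j,k},\ b\in U_j\},\qquad\mathcal C=\bigcup_{j=0}^{R+1}\mathcal C_j .$$
Note that $|U|\le2gR/\theta<n/(4\beta m)$.

*A reference value.* Fix $\ell$. Let $\tau_k$ be its $\lceil\theta_kn\rceil$-th smallest coordinate. For a uniform $k$-set $A$, let $\mu_k$ be the least number with $\Pr[\ell(A)\le\mu_k]\ge p_k$. Then $\Pr[\ell(A)<\mu_k]\le p_k$. Define $\varphi(\ell)=\min_{k\in\mathcal K}\mu_k$, which does not depend on the random class.

If $\ell(A)<k\tau_k/2$, then at least half of the elements of $A$ cost less than $\tau_k$. This has probability at most $2^k\theta_k^{k/2}=2^{-w_k-k}<p_k$. Consequently
$$\tau_k\le2\mu_k/k. \tag{2}$$

*Two events.* Fix also $t\in[R]$.

(i) *Every set in a level above $t$ costs at least $\varphi(\ell)$.* Each family $\mathcal F_{j,k}$ violates this with probability at most $\lceil2^{w_k}\rceil p_k\le2/\Lambda$. The last level does so with probability at most $np_m\le1/\Lambda$. The total is at most $(2n^2+1)/\Lambda$.

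(ii) *Some set in $\mathcal C_0\cup\mathcal C_t$ costs at most $(1+\delta)\varphi(\ell)$.* Let $k$ attain the minimum defining $\varphi$. Draw a uniform $(k+g)$-set by drawing $k$ elements and then $g$ more. At each of the last $g$ draws, at least $\theta_kn-k^*\ge\theta_kn/2$ unused coordinates cost at most $\tau_k$. So the set costs at most $\mu_k+g\tau_k$ with probability at least $p_k(\theta_k/2)^g$.

If $k+g=k^*$, such a set belongs to $\mathcal C_0$. Otherwise, $w_{k+g}-w_k\ge24g(k/m)^2$ gives
$$2^{w_{k+g}}\,p_k(\theta_k/2)^g\ge2^{g(8(k/m)^2-6)}\ge\Lambda^2 .$$
Thus $\mathcal F_{t,k+g}$ contains such a set except with probability $e^{-\Lambda^2}\le1/\Lambda$. Also, $U_t$ contains an element of cost at most $\tau_k$ except with probability $e^{-g}\le1/\Lambda$. In either case, (2) bounds the cost of the resulting member of $\mathcal C$ by
$$\mu_k+(g+1)\tau_k\le(1+4g/m)\mu_k\le(1+\delta)\varphi(\ell).$$

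Neither event involves levels $1,\dots,t-1$. Together they fail with probability at most $4n^2/\Lambda$.

*The oracle.* Let $v$ be the optimum over $\mathcal C$. The oracle returns the first set of cost at most $\psi$, where
$$\psi=\begin{cases}v&\text{if }v<\varphi(\ell),\\ \max\{v,(1+\delta)\varphi(\ell)\}&\text{otherwise.}\end{cases}$$
Since $v\le\psi\le(1+\delta)v$, it is $\delta$-accurate on every input. Define $\mathcal B_t$ by the same rule on levels $0,\dots,t$, and let $v_t$ be their optimum.

Suppose (i) and (ii) hold. If $v_t<\varphi(\ell)$, then $v=v_t$. Otherwise $\varphi(\ell)\le v\le v_t\le(1+\delta)\varphi(\ell)$. In both cases the two rules use the same $\psi$, and a set of level at most $t$ meets it. Hence $\mathcal B(\ell)=\mathcal B_t(\ell)$, and Lemma 4 applies.

*The contradiction.* On some fixed instance, the output belongs to $\mathcal C_0$ or meets $U$ with probability at least $1/2$. But $\mathbb E[c]\le\beta x$ implies
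$$\Pr[c\in\mathcal C_0]\le\frac{\beta m}{k^*}\le\frac14,\qquad\Pr[c\cap U\ne\emptyset]\le\frac{\beta m|U|}n<\frac14 .\qquad\square$$

### 5.3 Consequences

**Theorem 4.** *Fix $\epsilon\in(0,1]$. Let $\alpha\ge1$, $0\le\delta\le\min\{1,\alpha-1\}$ and $\sqrt n\le Q\le n^{O(1)}$. Consider $(R,Q)$-algorithms that give a $(1+\epsilon)\alpha$-metarounding from every $\delta$-accurate relax-based $\alpha$-approximation. The least possible $R$ is*
$$\tilde\Theta(\sqrt n+\delta n).$$
*The lower bound holds for 0/1 classes.*

*Proof.* The upper bound is Corollary 1(a).

For the lower bound, take a class from Theorem 2 or 3 and put $\gamma=(1+\delta)/\alpha\le1$. Its oracle is a relax-based $\alpha$-approximation for $\mathrm{conv}(\mathcal C\cup\gamma\,\mathcal C)$, and this relaxation contains $\gamma x$. On the input $\gamma x$, the algorithm achieves $\mathbb E[c]\le(1+\epsilon)(1+\delta)x\le4x$.

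Theorem 2 with $\beta=4$ and $m=\lceil\sqrt n\rceil$ gives $R=\Omega(\sqrt n/g)$. If $\delta n\ge4g$, Theorem 3 with $m=\lceil4g/\delta\rceil$ gives $R=\Omega(\delta n/g^2)$. If $\delta n<4g$, that bound follows from $R\ge1$. $\square$

The threshold stated in the introduction follows from the same results, with the relaxation $\mathrm{conv}(\mathcal C)$ and $\beta=4$. Let $\alpha\le2$ and $m\le\sqrt n$. For $\delta\le\epsilon/(60Lm)$, Corollary 1(b) matches Theorem 2 at $\tilde\Theta(m)$ rounds. For $4g/m\le\delta\le\alpha-1$, Corollary 1(c) matches Theorem 3 at $\tilde\Theta(n/m)$ rounds.

The obstruction also applies to online players that do not use metarounding.

**Corollary 2.** *Let $\beta,\theta,\delta,m$ be as in Theorem 3. Consider a player that learns about $\mathcal C$ only through a $\delta$-accurate oracle, using $r\ge1$ rounds of at most $Q$ calls per trial. If $rT<\theta n/(8\beta mg)$, there are a class of sets of size at most $5\beta m$, an oracle, and a fixed loss sequence for which $\mathbb E[R_T(\beta)]\ge T/4$.*

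*Proof.* Use the instance of Theorem 3 with $R=rT$. Let $\ell_t$ equal $1$ on $U_1\cup\dots\cup U_{rt}$ and $1/(4\beta m)$ elsewhere. This reveals only levels up to $rt$, as Lemma 4 permits. Every set of level at most $rt$ has loss at least $1$ in trial $t$.

In the ideal run, $c_t$ is independent of the levels above $rt$. If it belongs to one of them, it has fewer than $\theta n$ elements. Then (2) gives $\varphi(\mathbf 1-c_t)>0$, while $c_t$ has cost zero under $\mathbf 1-c_t$. So event (i) fails for this vector. The probability that this happens in some trial is at most $3n^2T/\Lambda\le1/4$.

By Lemma 4, the real player therefore loses at least $T$ with probability at least $1/2$. Since $m|U|/n<1$, some set in $\mathcal C_{R+1}$ avoids $U$, and its total loss is $T/(4\beta)$. The expected $\beta$-regret is at least $T/2-T/4$. Averaging gives a fixed instance. $\square$

For constant $\delta>0$, constant $\beta$ and polynomial $Q$, we may take $m=O(\ln n)$. A $\beta$-regret bound of $\mathrm{polylog}(n)\sqrt T$ then requires $n/\mathrm{polylog}(n)$ rounds per trial. With exact optimization over real cost vectors, follow-the-perturbed-leader attains such a bound for these classes with one call per trial [23].

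## 6 Conclusion

Metarounding takes $\tilde\Theta(\sqrt n+\delta n)$ rounds of a $\delta$-accurate oracle for $\delta\le1$, and $\tilde O(n)$ calls suffice to attain this. On sparse classes, an arbitrarily small constant error in the oracle raises the number of rounds from polylogarithmic to nearly linear.

Our bounds count oracle rounds rather than arithmetic depth. We have not optimized the dependence on $\epsilon$ or the constant $\theta$. It also remains open whether Theorem 3 holds when the algorithm has separate, exact access to the relaxation.
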